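# POLYNOMIAL GAUSSIAN AFFINE SCALING FOR SEMIDEFINITE PROGRAMS WITH FEW LINKING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Primal–dual cone affine scaling solves a semidefinite program of order $n$ in $O(\sqrt n\log(1/\epsilon))$ iterations. We obtain a bound in which the coefficient of $\log(1/\epsilon)$ does not depend on $n$. Designate $k$ equality constraints as linking, and suppose that linear functions can be maximized over a compact set described by the other constraints. Given an interior primal–dual pair, our randomized algorithm has the coefficient $O(k^{2/3}\log^5k)$. An iteration solves polynomially many of these linear problems in parallel and minimizes a quadratic function over a ball. A final linear program yields a primal feasible solution. Every program with $m$ constraints and an interior pair qualifies with $k=m$, and two-sided bounds $0\preceq Y\preceq I$ need not be counted in $k$. For problems with such bounds, the best earlier coefficient known to us with parallelizable iterations is $\min\{\sqrt n,k\}$. The gain concerns the number of iterations, not the total arithmetic.

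**AMS subject classification:** 90C22, 90C25, 90C51.

**Key words.** Semidefinite Programming, Affine Scaling, Gaussian Smoothing, Iteration Complexity.

## 1 Introduction

An affine scaling method repeatedly changes coordinates and then solves a simple model problem in the new coordinates. Berkelaar, Sturm and Zhang [3] took the model to be a second order cone program. They proved that a semidefinite programming (SDP) problem of order $n$ is then solved in $O(\sqrt n\log(1/\epsilon))$ iterations from a well centered pair. Chua [7] obtained the corresponding bound for symmetric cones, and Renegar and Sondjaja [16] for hyperbolicity cones.

The factor $\sqrt n$ can be reduced when the number $m$ of constraints is small. Volumetric barriers give $(mn)^{1/4}$, see Anstreicher [2]. For linear programming, Lee and Sidford [14] reached $\sqrt m$ up to logarithmic factors, and Song and Zhang [17] recently obtained $\sqrt m\log(2mn)$ for SDP. In [14], upper bounds on the variables are not counted in $m$. The SDP bounds, however, count every constraint. A condition $0\preceq Y\preceq I$, which arises in minimizing nuclear norms and sums of eigenvalues, contributes on the order of $n^2$ constraints, and nothing is gained over $\sqrt n$.

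One may instead relax only the $k$ difficult, or *linking*, constraints, as in Dantzig and Wolfe [8]. This leaves a convex function of $k$ variables, which Vaidya's cutting plane method [18] minimizes in $O(k\log(k/\epsilon))$ iterations. Annealing [1, 13] needs only about $\sqrt k$ temperatures per digit, but runs a long sequential Markov chain at each of them. With polynomially many simultaneous evaluations per round, Bubeck et al. [4] need about $k^{1/3}\epsilon^{-2/3}$ rounds, which is no improvement on cutting planes once $\epsilon\le1/k$.

In this paper we prove that, with high probability,
$$O\big(k^{2/3}\log^5k\,\log(n\,X^0\bullet Z^0/\epsilon)\big)$$
main iterations suffice from a starting pair $(X^0,Z^0)$ as in [3]. We assume that linear functions can be maximized over the relaxed feasible set, made compact if necessary. A main iteration consists of a polynomial batch of such problems, solved in parallel, and one quadratic minimization over a ball. Theorem 4.7 gives the statement for an arbitrary interior pair.

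For problems with two-sided bounds, the coefficient of $\log(1/\epsilon)$ thus changes from $\min\{\sqrt n,k\}$ to $k^{2/3}\log^5k$. This is a polynomial gain whenever $n\ge k^{4/3+c}$ with $c>0$ fixed. For $n=k^2$, the exponent of $n$ falls from $1/2$ to $1/3$. For an unstructured SDP we take $k=m$ and get a coefficient that is sublinear in $m$ and free of $n$. In that case we improve on [17] only if $\log n$ exceeds the order of $m^{1/6}\log^5m$. For $k\ge n^{3/4}$ we do not improve on [3].

The algorithm follows a trajectory of Gaussian distributions, whose covariances supply the scaling. Several ingredients are known. The functional that defines the trajectory is used in variational inference [6]. Gaussian smoothing was used for parallel optimization in [4, 9], and the stability of the smoothed Hessian in [11]. The exponent $2/3$ for acceleration with steps of bounded length is due to Carmon et al. [5]; we give a short proof of the version we need, based on Güler's method [10]. Our Lipschitz minorant is related to Renegar's radial reformulation [15]. The new step is a bound on the speed of the trajectory that holds for every convex function (Lemmas 4.1 and 4.2).

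Section 2 introduces the trajectory and the algorithm. Section 3 describes the main iterations. The iteration bound is proved in Section 4.

We write $\mathcal S^n$ for the symmetric matrices of order $n$, with inner product $X\bullet Y=\mathrm{tr}\,XY$, Frobenius norm $\|X\|_F$ and spectral norm $\|X\|$. The minimum value of a function $h$ is $h^*$. The vectors $g,g'\in\mathbb R^k$ are independent standard Gaussians, and $\|\chi\|_p=(\mathbb E|\chi|^p)^{1/p}$ for a random variable $\chi$. The Hessian of a nonsmooth convex function is a positive semidefinite matrix of measures, and its expectations are integrals of the Gaussian density against these measures. All functions that we integrate have polynomial growth, so Gaussian integration by parts is valid. Arithmetic and spectral decompositions are exact.

## 2 Gaussian affine scaling fundamentals

Let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent, and consider
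$$(P)\quad\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$(D)\quad\max\Big\{b^Ty:\sum_{i=1}^my_iA_i+Z=C,\ Z\succeq0\Big\}.$$
We are given positive definite feasible solutions $X^0$ and $Z^0$, and we put
$$\gamma=X^0\bullet Z^0,\qquad\kappa=\gamma/\lambda_{\min}(X^0Z^0).$$
The symmetric primal–dual transformation [3, Section 2.2] maps $X^0$ and $Z^0$ to one positive diagonal matrix $V$, where $V^2$ has the eigenvalues of $X^0Z^0$. In [3, Theorem 4.7], the angle between $V$ and $I$ has sine at most $1/\sqrt{6n}$. This gives $\|V-\sqrt{\gamma/n}\,I\|_F\le\frac12\sqrt{\gamma/n}$, and hence $\kappa\le4n$.

The first $k$ constraints are the linking ones, where $2\le k\le m$. Let $\mathcal X_0=\{X\succeq0:A_i\bullet X=b_i,\ i>k\}$, and fix a compact convex set $\mathcal X$ with
$$\{X\in\mathcal X_0:Z^0\bullet X\le2\gamma\}\subseteq\mathcal X\subseteq\mathcal X_0.\tag{1}$$
A *pricing problem* asks for a maximizer of a linear function over $\mathcal X$. Two cases are of particular interest.

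- If $k=m$ and $\mathcal X$ is the left-hand set in (1), pricing is an extreme eigenvector computation.
- If $\mathcal X=\mathcal X_0=\{Y\oplus(I-Y):0\preceq Y\preceq I\}$, pricing is a spectral decomposition.

Solving one pricing problem gives the value and a tangent plane of the convex function
$$f(y)=\max_{X\in\mathcal X}\Big\{\sum_{i=1}^ky_i(A_i\bullet X-b_i)-C\bullet X\Big\},\qquad y\in\mathbb R^k.\tag{2}$$
Since $\mathcal X$ contains the optimal solutions of (P), the number $-f(y)$ is a lower bound on the optimal value. For feasible $X$, the duality gap is therefore $C\bullet X+f(y)$. Apart from convexity, we use only that
$$\{y:\|y\|\le r\}\subseteq\{y:f(y)\le f^*+\Delta\}\subseteq\{y:\|y\|\le R\}\tag{3}$$
for known positive numbers $r,R,\Delta$.

**Lemma 2.1** *After an explicit affine change of the variable $y$, (3) holds with $\Delta=2\gamma$ and $R/r=4\kappa$.*

**Proof:** Transform $X^0$ and $Z^0$ to $V$, and shift $y$ by the first $k$ multipliers of $Z^0$. For $X\in\mathcal X$, the matrix $X-V$ is orthogonal to $A_{k+1},\dots,A_m$. We may thus project $A_1,\dots,A_k$ on the orthogonal complement of these matrices and orthonormalize them. Up to a constant,
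$$f(y)=\max_{X\in\mathcal X}\{A(y)\bullet(X-V)-V\bullet X\},\tag{4}$$
where $A$ is linear and $\|A(y)\|_F=\|y\|$.

Let $\sigma=\lambda_{\min}(V)\le\sqrt\gamma$. Taking $X=V$ gives $f^*\ge-\gamma$, while $f^*\le f(0)\le0$. If $\|y\|\le\sigma$, then $A(y)\preceq V$ and $f(y)\le\sigma\sqrt\gamma\le\gamma$. For $y\neq0$, the matrix $V+\sigma A(y)/\|y\|$ lies in $\mathcal X$ by (1), so $f(y)\ge\sigma\|y\|-2\gamma$. Take $r=\sigma$ and $R=4\gamma/\sigma$. □

### 2.1 Scalings and a Lipschitz minorant

Let $h$ be a convex function on $\mathbb R^k$. A pair $(y,B)$ with $B$ invertible is a *$W$-scaling* of $h$ if

- $h(y+Bu)\le h^*+W$ whenever $\|u\|\le1/W$, and
- $h(y+Bu)\le h^*+1$ only if $\|u\|\le1$.

A *stage* of the algorithm will turn a $W$-scaling into an $O(k\sqrt{\log W})$-scaling. During a stage, we choose coordinates so that the given scaling is $(0,I)$, and subtract a constant so that $h(0)=0$. Thus $-W\le h^*\le0$. We assume $W\ge8k$ and write $\ell=\log W$.

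A quantity is *moderate* if it is at most $W^c$ for an absolute constant $c$. A *tolerance* is a number $W^{-c}$, where the absolute constant $c$ may be chosen as large as needed.

The function $h$ may be too steep for its averages to be estimated by sampling. We therefore put $N=2W^2$ and use
$$\hat h(x)=\inf_{0<s\le1}\frac{h(sx)+N}{s}-N.\tag{5}$$

**Lemma 2.2** *The following statements hold.*

1. *The function $\hat h$ is convex and $3W^3$-Lipschitz, and $h^*\le\hat h\le h$.*
2. *If $\hat h(x)\le h^*+e$ with $e\le W$, then $h((1-1/W)x)\le h^*+e+1$.*
3. *Let $h_x$ be the maximum of tangent planes of $h$ at the points $ix/J$, $0\le i\le J$, and define $\hat h_x$ from $h_x$ by (5). If $J$ exceeds a fixed polynomial in $W$, $\|x\|$ and $1/\eta$, then $\hat h(x)-\eta\le\hat h_x(x)\le\hat h(x)$.*

**Proof:** With $\tau=1/s$, we minimize the jointly convex function $\tau h(x/\tau)+(\tau-1)N$ over $\tau\ge1$. Hence $\hat h$ is convex. The choice $s=1$ gives $\hat h\le h$. The choice $s=1/(1+W\|x\|)$ gives $\hat h(x)\le3W^2(1+W\|x\|)$, and a convex function with this upper bound is $3W^3$-Lipschitz.

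Since $h+N\ge W^2$, the infimum is attained at some $s$, and
$$\hat h(x)-h^*=\frac{h(sx)-h^*}{s}+\Big(\frac1s-1\Big)(N+h^*)\ge0.$$
In the situation of statement 2, this yields $h(sx)\le h^*+e$ and $s\ge1-1/W$. Thus $(1-1/W)x$ is a convex combination of $sx$ and $0$, with weight at most $1/W$ on $0$. Statement 2 follows.

For statement 3, let $s_i=i/J$ and $\Gamma=\hat h(x)+N$. Subgradients at $0$ have norm at most $W^2$. By monotonicity, all the tangent planes have derivative at least $-W^2\|x\|$ in the direction $x$. For $s_i\le s\le s_{i+1}$ we obtain
$$h_x(sx)+N\ge(h(s_ix)+N)(1-\|x\|/J).$$
If $i\ge\sqrt J$, division by $s$ gives at least $\Gamma(1-\|x\|/J)(1-J^{-1/2})$. Otherwise $s\le2/\sqrt J$, and for $J\ge2\|x\|$ the quotient is at least $W^2\sqrt J/4$. As $\Gamma\le3W^2(1+W\|x\|)$, both bounds exceed $\Gamma-\eta$ for polynomially large $J$. The upper bound follows from $h_x\le h$. □

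### 2.2 The Gaussian central trajectory

For $0\le t\le1$, define
$$\psi_t(x)=t\hat h(x)+\tfrac12\|x\|^2,\qquad\Psi_t(y,B)=\mathbb E\,\psi_t(y+Bg)-\log|\det B|.$$
The value $\Psi_t(y,B)$ depends only on the mean $y$ and the covariance $BB^T$. For any fixed pair $(y,B)$, the pairs
$$(y+Bu,\ B(I+K)),\qquad u\in\mathbb R^k,\quad K\in\mathcal S^k,\quad K\succ-I,\tag{6}$$
represent each mean and each positive definite covariance exactly once.

As a function of $(u,K)$, the functional $\Psi_t$ is smooth with positive definite Hessian, and it tends to infinity at the boundary and at infinity. It thus has a unique minimizer, which depends smoothly on $t$. We denote this *center* by $(y_t,B_t)$, with $B_t\succ0$.

Put $\phi_t(z)=\psi_t(y_t+B_tz)$. The optimality conditions are
$$\mathbb E\,\nabla\phi_t(g)=0,\qquad\mathbb E\,\nabla\phi_t(g)g^T=\mathbb E\,\nabla^2\phi_t(g)=I.\tag{7}$$
We call $(y,B)$ *$\eta$-close* to this center if $\|B^{-1}(y_t-y)\|\le\eta$ and $\|\log(B^{-1}B_t^2B^{-T})\|_F\le\eta$.

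**Lemma 2.3** *We have $B_t\preceq I$, the norm $\|B_t^{-1}\|$ is moderate, and*
$$t\,\big(\mathbb E\,\hat h(y_t+B_tg)-h^*\big)+\tfrac12\|y_t\|^2\le k+\tfrac12.\tag{8}$$
*The pair $(0,I)$ is $\frac1{100}$-close to the center for $t_0=10^{-3}W^{-3}$.*

**Proof:** Averaging the tangent planes of $\phi_t$ and using (7) shows that $\psi_t\ge\mathbb E\phi_t(g)-k$ everywhere. Evaluate this at a minimizer of $h$, which has norm at most one, to get (8).

Next, $\nabla^2\phi_t\succeq B_t^2$ and (7) give $B_t\preceq I$. They also give $B_t^{-1}=\mathbb E\,\nabla\psi_t(y_t+B_tg)g^T$, whose norm is moderate.

On pairs with $B\succ0$, the function $\Psi_0$ is 1-strongly convex with minimizer $(0,I)$, and $\Psi_t-\Psi_0$ is $3W^3t$-Lipschitz. The center for $t_0$ is therefore within Euclidean distance $0.003$ of $(0,I)$. □

### 2.3 Gaussian affine scaling algorithm

Figure 1 shows one stage. The whole algorithm applies stages to a sequence of functions derived from $f$, as specified in the proof of Theorem 4.6.

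> **Input:** a convex function $h$ with $W$-scaling $(0,I)$.
>
> **begin**
>
> &emsp;$t:=t_0$; $(y,B):=(0,I)$;
>
> &emsp;**while** $t<1$ **do**
>
> &emsp;&emsp;$t:=\min\{1,\ t\exp(1/(100\sqrt k))\}$;
>
> &emsp;&emsp;approximately minimize the function $F$ of Section 3, using Lemma 3.4;
>
> &emsp;&emsp;update $(y,B)$ by (9);
>
> &emsp;**return** $((1-1/W)y,\ c_1k\sqrt\ell\,B)$, with $c_1$ a large absolute constant.
>
> **end**

Figure 1: One stage of the Gaussian Affine Scaling Algorithm

## 3 Search directions

Fix $t$ and a pair $(y,B)$ such that $y$, $B$ and $B^{-1}$ have moderate norms. Let $\phi(z)=\psi_t(y+Bz)$. For $\theta=(u,K)\in\mathbb R^k\times\mathcal S^k$, write
$$\theta(g)=u+Kg,\qquad\|\theta\|^2=\|u\|^2+\|K\|_F^2=\mathbb E\|\theta(g)\|^2.$$
All points $\theta$ in this section have moderate norm.

To get a stable Hessian, we modify (6) so that part of the noise stays fixed. Put
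$$z_\theta=\theta(g)+\tfrac45g+\tfrac35g',\qquad\bar F(\theta)=\mathbb E\,\phi(z_\theta).$$
The distribution of $y+Bz_\theta$ is the one described by the pair
$$y^+=y+Bu,\qquad B^+=B\big((\tfrac45I+K)^2+\tfrac9{25}I\big)^{1/2}.\tag{9}$$

For $|s|\le\frac1{10}$, let $q(s)=-\frac12\log((\frac45+s)^2+\frac9{25})$. Direct differentiation gives $\frac16\le q''\le\frac13$. Extend $q$ to a $C^2$ function on $\mathbb R$ with constant second derivative on either side of this interval, and let
$$F(\theta)=\bar F(\theta)+\mathrm{tr}\,q(K).$$
The Hessian of $\mathrm{tr}\,q(K)$ lies between $\frac16$ and $\frac13$ times the identity. Moreover, $\nabla^2\bar F\succeq\|B^{-1}\|^{-2}I$, so $F$ is strongly convex.

For $\|K\|<\frac1{10}$, the value $F(\theta)$ equals $\Psi_t(y^+,B^+)$ up to a constant. Consequently, if the center is represented through (9) by such a point, that point minimizes $F$.

For a direction $\zeta$, put $\chi_\zeta=\frac53\zeta(g)^Tg'$. Integration by parts in $g'$ gives
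$$\nabla\bar F(\theta)[\zeta]=\mathbb E\,\phi(z_\theta)\chi_\zeta,\qquad\nabla^2\bar F(\theta)[\zeta,\zeta]=\mathbb E\,\phi(z_\theta)\big(\chi_\zeta^2-\tfrac{25}9\|\zeta(g)\|^2\big).\tag{10}$$

**Lemma 3.1** *There is a radius $\rho\le\frac14$, with $1/\rho=O(\ell)$, such that $\|\theta'-\theta\|\le\rho$ implies*
$$\tfrac34\nabla^2\bar F(\theta)\preceq\nabla^2\bar F(\theta')\preceq\tfrac54\nabla^2\bar F(\theta).$$

**Proof:** Let $\zeta$ and $\xi$ be unit directions, and put $w=\zeta(g)^T\nabla^2\phi(z_\theta)\zeta(g)\ge0$. Then
$$\nabla^2\bar F(\theta)[\zeta,\zeta]=\mathbb Ew,\qquad\nabla^3\bar F(\theta)[\zeta,\zeta,\xi]=\mathbb E\,w\chi_\xi.$$
Both $1/\mathbb Ew$ and the $L^2$ norm of $\|\zeta(g)\|^2\phi(z_\theta)$ are moderate. The polynomial $\chi_\xi$ has degree at most two, and $\|\chi_\xi\|_2=\frac53$. Lemma A.1 gives $|\mathbb Ew\chi_\xi|=O(\ell)\,\mathbb Ew$. Hence $\log\nabla^2\bar F(\theta)[\zeta,\zeta]$ is $O(\ell)$-Lipschitz in $\theta$. □

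We estimate the entries of (10) by sampling. The values of $\phi$ are computed to a tolerance by Lemma 2.2(3). Samples with $\|(g,g')\|$ above a large moderate bound are given the value zero. The resulting bias is below any prescribed tolerance, and the variances are moderate.

By Chebyshev's inequality, medians of independent sample averages give all entries to a tolerance, with probability at least $1-\delta'$. This takes $W^{O(1)}\log(2/\delta')$ evaluations of $h$, at points that are all known in advance. We call such a set of evaluations a *batch*. Until Theorem 4.6 we assume that all estimates are accurate.

A *main iteration* evaluates one batch and solves one problem of the form
$$\theta^+=\arg\min\big\{\langle d,\theta'-\theta\rangle+\tfrac12\langle\theta'-\theta,H(\theta'-\theta)\rangle:\ \|\theta'-\theta_0\|\le\rho\big\},\tag{11}$$
with $H$ positive definite. This problem has $k(k+3)/2$ variables. A spectral decomposition of $H$ reduces it to a scalar equation.

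For $\lambda>0$, let $p_\lambda(x)$ be the minimizer of $F_{\lambda,x}(\theta)=F(\theta)+\|\theta-x\|^2/(2\lambda)$. Below, $\lambda$ and $1/\lambda$ are moderate.

**Lemma 3.2** *Given $\theta_0$ within distance $\rho$ of $p_\lambda(x)$, we can compute $p_\lambda(x)$ to any tolerance in $O(\ell)$ main iterations.*

**Proof:** Let $H$ be the estimate of $\nabla^2\bar F(\theta_0)$, plus $I/\lambda$, plus $\frac14$ times the identity on the $K$-component. By Lemma 3.1 and the bounds on $q''$, we have $\frac12H\preceq\nabla^2F_{\lambda,x}\preceq\frac32H$ on the ball in (11).

Start at $\theta_0$, and let $d$ in (11) be the estimate of $\nabla F_{\lambda,x}(\theta)$. Then $\theta^+$ is the projection of $\theta-H^{-1}d$ on the ball, in the norm induced by $H$. The ball contains $p=p_\lambda(x)$, where the gradient vanishes. Hence
$$\|\theta^+-p\|_H\le\tfrac12\|\theta-p\|_H+\|d-\nabla F_{\lambda,x}(\theta)\|_{H^{-1}}.$$
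Since $H$ and $H^{-1}$ have moderate norms, $O(\ell)$ iterations suffice. □

**Lemma 3.3** *The point $p_\lambda(x)$ can be computed to any tolerance in $O(\ell^2(1+\|p_\lambda(x)-x\|/\rho))$ main iterations.*

**Proof:** Write $p_\mu=p_\mu(x)$. Proximal maps are nonexpansive, and $\|p_\mu-x\|$ is nondecreasing in $\mu$ and at most $\mu\|\nabla F(x)\|$. For $\mu'\ge\mu$, the optimality condition shows that $p_\mu=p_{\mu'}\big(x+(\mu'/\mu-1)(x-p_\mu)\big)$. Therefore
$$\|p_{\mu'}-p_\mu\|\le(\mu'/\mu-1)\|p_\mu-x\|.$$
Begin with a tolerance $\mu\le\lambda$ so small that $\|p_\mu-x\|\le\rho$, and apply Lemma 3.2.

Given an approximation $\tilde p$ of $p_\mu$ with error at most $\rho/2$, multiply $\mu$ by $1+\rho/(2\|\tilde p-x\|+2\rho)$, without exceeding $\lambda$. The new proximal point is within $\rho$ of $\tilde p$, so Lemma 3.2 applies again. We reach $\lambda$ after $O(\ell(1+\|p_\lambda-x\|/\rho))$ updates. □

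**Lemma 3.4** *Suppose that the minimizer $\theta^*$ of $F$ satisfies $\|\theta^*\|\le D$, for a known moderate $D\ge1$. Then $\theta^*$ can be computed to any tolerance in $O(\ell^3(\ell D)^{2/3})$ main iterations.*

**Proof:** Let $\alpha=(\rho/D)^{2/3}$ and $\theta_0=v_0=0$. Choose a tolerance $\lambda_0$ with $\lambda_0(F(0)-F^*)\le\alpha^2D^2/2$. Iterate
$$\lambda_{j+1}=\frac{\lambda_j}{1-\alpha},\qquad x_j=(1-\alpha)\theta_j+\alpha v_j,$$
$$\theta_{j+1}=p_{\lambda_{j+1}}(x_j),\qquad v_{j+1}=v_j+\frac{\theta_{j+1}-x_j}{\alpha}.$$
Put $d_j=\|p_{\lambda_{j+1}}(x_j)-x_j\|$. Strong convexity of the proximal objective gives, for every $z$,
$$\lambda_{j+1}F(\theta_{j+1})+\tfrac12d_j^2\le\lambda_{j+1}F(z)+\tfrac12\|z-x_j\|^2-\tfrac12\|z-\theta_{j+1}\|^2.$$
Take $z=(1-\alpha)\theta_j+\alpha\theta^*$. Then $z-x_j=\alpha(\theta^*-v_j)$ and $z-\theta_{j+1}=\alpha(\theta^*-v_{j+1})$. By convexity of $F$,
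$$U_{j+1}+\tfrac12d_j^2\le U_j,\qquad U_j:=\lambda_j(F(\theta_j)-F^*)+\tfrac{\alpha^2}2\|v_j-\theta^*\|^2.\tag{12}$$
Moreover, $U_0\le\alpha^2D^2$. We take $J=O(\ell/\alpha)$ steps, which makes $\lambda_J$ as large a moderate number as we wish.

An error $\eta$ in $\theta_{j+1}$ changes $U_{j+1}$ by a moderate multiple of $\eta$, provided the points have moderate norm. Choose $\eta$ so that this change is at most $\alpha^2D^2/J$. By induction, $U_j\le2\alpha^2D^2$ and $\|v_j-\theta^*\|\le2D$. The points $x_j$ and $\theta_j$ are convex combinations of the $v_i$, so the proviso is met throughout. We conclude that
$$F(\theta_J)-F^*\le2D^2/\lambda_J,\qquad\sum_jd_j^2\le4\alpha^2D^2.$$
The first bound and strong convexity give the desired accuracy. The second gives
$$\sum_j(1+d_j/\rho)\le J+2\alpha D\sqrt J/\rho=O(\ell(D/\rho)^{2/3}).$$
Now apply Lemma 3.3. □

## 4 Polynomiality of the Gaussian affine scaling algorithm

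We must bound the distance $D$ between successive centers. By (7), the scaled Hessian has mean $I$, but it can be correlated with $g$. The next lemma limits the effect of this correlation.

**Lemma 4.1** *For every $K\in\mathcal S^k$,*
$$\mathbb E\,(Kg)^T\nabla^2\phi_t(g)(Kg)=O(\ell\sqrt k)\,\|K\|_F^2.$$

**Proof:** Write $\mathcal H=\nabla^2\phi_t(g)$. By integration by parts, the tensor
$$T_{ijab}=\mathbb E\,\mathcal H_{ij}(g_ag_b-\delta_{ab})$$
is the expectation of $\phi_t(g)$ times the Hermite tensor of order four. It is therefore symmetric in all four indices.

By (7), the quantity to be bounded is $\|K\|_F^2+\sum K_{ia}K_{jb}T_{ijab}$. Interchanging $j$ and $a$ in $T$ turns it into
$$\|K\|_F^2+\mathbb E\,(K\bullet\mathcal H)\chi,\qquad\chi=g^TKg-\mathrm{tr}\,K.$$
Here $\|\chi\|_2=\sqrt2\|K\|_F$.

Let $K=\sum_i\nu_iv_iv_i^T$ be a spectral decomposition. Each $w_i=v_i^T\mathcal Hv_i$ is nonnegative with mean one, and $\|\phi_t(g)\|_2$ is moderate by Lemma 2.3. Lemma A.1 yields
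$$|\mathbb E\,(K\bullet\mathcal H)\chi|\le\sum_i|\nu_i|\,\mathbb E\,w_i|\chi|=O(\ell)\|K\|_F\sum_i|\nu_i|.$$
Finally, $\sum_i|\nu_i|\le\sqrt k\|K\|_F$. □

**Lemma 4.2** *Let $(y,B)$ be $\frac1{100}$-close to the center for $t>0$. Let $t'\le1$ satisfy $0\le\log(t'/t)\le1/(100\sqrt k)$. Then*
$$\|\log(B^{-1}B_{t'}^2B^{-T})\|_F\le\tfrac1{20},\qquad\|B^{-1}(y_{t'}-y)\|=O(k^{1/4}\sqrt\ell).$$

**Proof:** For $s\in[t,t']$, use the coordinates (6) based at $(y_s,B_s)$. Let $\zeta=(u,K)$ be the derivative of the center with respect to $\log s$. Differentiating the optimality condition gives
$$\nabla^2\Psi_s\,\zeta=-\nabla(\Psi_s-\Psi_0)=\nabla\Psi_0.$$
Put $Q=\mathbb E\,\zeta(g)^T\nabla^2\phi_s(g)\zeta(g)$, and note that $Q\ge\|B_su\|^2$. Taking the inner product with $\zeta$ and using Lemma 2.3, we find
$$Q+\|K\|_F^2=y_s^TB_su+(B_s^2-I)\bullet K\le\sqrt{2k+1}\sqrt Q+\sqrt k\,\|K\|_F.$$
Hence $Q+\|K\|_F^2\le3k+1\le4k$.

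By (7), $\|u\|^2=\mathbb E\,u^T\nabla^2\phi_s(g)u$. Write $u=\zeta(g)-Kg$, and apply the triangle inequality and Lemma 4.1:
$$\|u\|\le\sqrt Q+O(k^{1/4}\sqrt\ell)\|K\|_F=O(k^{3/4}\sqrt\ell).$$

The covariance $\Sigma=B_s^2$ moves with speed $2\|K\|_F\le4\sqrt k$ in the Riemannian metric $\|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\|_F$. The distance in this metric is $\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$. Thus $B_s^2$ stays within distance $\frac1{100}+\frac4{100}$ of $BB^T$, which is the first assertion. In particular $\|B^{-1}B_s\|\le2$ throughout, and integrating the bound on $\|u\|$ gives the second. □

At $t=1$, the Gaussian also bounds the level sets from outside. Let $L_g(z)=\phi_1(g)+\nabla\phi_1(g)^T(z-g)$ be the tangent plane at $g$.

**Lemma 4.3** *There is $a=O(\sqrt\ell)$ with the following property. For each $z\in\mathbb R^k$, there is a weight $\omega(g)\in[0,2]$ of mean one such that*
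$$\phi_1(z)\ \ge\ \mathbb E\,\omega(g)L_g(z)\ \ge\ \beta(z):=h^*-2k+\frac{\|z\|}{2a}.\tag{13}$$

**Proof:** Write $z=\|z\|v$ with $\|v\|=1$. Let $\xi=v^Tg$, let $\bar\xi$ be its truncation to $[-a,a]$, and put $\omega=1+\bar\xi/a$.

We have $\|\xi-\bar\xi\|_2\le e^{-a^2/4}$, and $\|v^T\nabla\phi_1(g)\|_2$ is moderate. For a suitable $a=O(\sqrt\ell)$, relation (7) therefore gives
$$\mathbb E\,\omega\,v^T\nabla\phi_1(g)=\frac{1-\mathbb E\,(\xi-\bar\xi)v^T\nabla\phi_1(g)}{a}\ge\frac1{2a}.$$
The variable $\phi_1(0)-L_g(0)$ is nonnegative. Its mean is $\phi_1(0)-\mathbb E\phi_1(g)+k\le k$, by (7) and Jensen's inequality. Hence $\mathbb E\,\omega L_g(0)\ge\phi_1(0)-2k\ge h^*-2k$. Together these prove the second inequality in (13). The first holds by convexity. □

**Lemma 4.4** *A stage returns an $O(k\sqrt\ell)$-scaling of $h$ after $O(k^{2/3}\ell^5)$ main iterations.*

**Proof:** We show by induction that $(y,B)$ stays $\frac1{100}$-close to the center. This holds initially by Lemma 2.3, which also shows that close pairs meet the assumptions of Section 3.

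After $t$ is increased, the new center is represented in (9) by
$$u=B^{-1}(y_t-y),\qquad K=\big(B^{-1}B_t^2B^{-T}-\tfrac9{25}I\big)^{1/2}-\tfrac45I.$$
Lemma 4.2 gives $\|K\|_F\le\frac1{20}$. Thus this point minimizes $F$, and its norm is at most $D=O(k^{1/4}\sqrt\ell)$. Lemma 3.4 restores closeness, to any tolerance, in $O(k^{1/6}\ell^4)$ main iterations. There are $O(\sqrt k\,\ell)$ values of $t$, which gives the iteration count.

By (8) and Markov's inequality, the convex set $\{z:\hat h(y_1+B_1z)\le h^*+8k\}$ has Gaussian measure at least $\frac34$. It contains the ball of radius $\frac12$, because a half-space that misses a point of that ball has measure less than $0.7$.

Let $(y,B)$ be the last pair and $\bar y=(1-1/W)y$. Closeness and Lemma 2.2(2) imply
$$h(\bar y+Bu)\le h^*+9k\qquad\text{for }\|u\|\le\tfrac18.\tag{14}$$
We have $\psi_1\le h^*+O(k)$ at $\bar y$, by (8) and (14). We also have $\psi_1\le h^*+\frac32$ on $\{h\le h^*+1\}$. By (13), each such point $x$, including $\bar y$, satisfies $\|B_1^{-1}(x-y_1)\|=O(ak)$. Hence $\|B^{-1}(x-\bar y)\|\le c_1k\sqrt\ell$ on $\{h\le h^*+1\}$, for a suitable $c_1$. Together with (14), this proves the lemma. □

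From now on $M=c_0k^2$, where $c_0$ is a large absolute constant. By Lemma 4.4, a stage turns an $11M$-scaling into an $M$-scaling. The next lemma will provide the primal solution.

**Lemma 4.5** *Suppose that an $M$-scaling of $h$ is given. After one stage, one further batch yields, with probability at least $1-\delta'$, tangent planes of $h$ whose maximum $\check h$ satisfies $\min\check h\ge h^*-4k-5$.*

**Proof:** Multiply the scaling matrix by $M^2$ and run a stage with $W=M^3$. In its coordinates, $\{h\le h^*+1\}$ has diameter at most $2/M^2$. By convexity, $\{h\le h^*+9k\}$ has diameter at most $18k/M^2$. Thus (14) gives $\|B_1\|=O(k/M^2)$.

Let $\mathcal B=\{z:\|z\|\le2a(4k+6)\}$. For large $c_0$ we have $\|B_1z\|\le1$ on $\mathcal B$. Hence, by (8),
$$\tfrac12\|y_1+B_1z\|^2\le2k+2\qquad(z\in\mathcal B).\tag{15}$$

Let $s$ be a tolerance, and let the last pair $(y,B)$ of the stage be $s$-close to the center. Draw samples $x=y+Bg$, discarding those whose norm exceeds a large moderate bound. For each sample, collect the tangent planes of Lemma 2.2(3) with $\eta=s$. Let $\check h$ be the maximum of all these planes, and define $\check\phi$ from $\check h$ in the way that $\phi_1$ is defined from $h$, with the same $y_1$ and $B_1$. Then $\check\phi$ is convex, $\check\phi\le\phi_1$, and $\check\phi\ge\phi_1-s$ at each scaled sample $B_1^{-1}(x-y_1)$.

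Fix $z\in\mathcal B$, and let $G=\{g:L_g(z)\ge\beta(z)-1\}$. Since $L_g(z)\le\phi_1(z)$, relation (13) gives
$$1\le2\,\mathbb P(G)\,(\phi_1(z)-\beta(z)+1).$$
So $\mathbb P(G)\ge\pi$, for a number $\pi$ independent of $z$ with $1/\pi$ moderate.

The law of a scaled sample and the law of $(1-s)g+sz$ are both within total variation $O(s(\sqrt k+\|z\|))$ of the standard Gaussian. For small $s$, a draw is therefore retained and has the form $z'=(1-s)g+sz$, with $g\in G$, with probability at least $\pi/2$. For such a draw, convexity gives
$$s\check\phi(z)\ge\check\phi(z')-(1-s)\check\phi(g)\ge\phi_1(z')-s-(1-s)\phi_1(g)\ge sL_g(z)-s.$$
Thus $\check\phi(z)\ge\beta(z)-2$.

Both $\check\phi$ and $\beta$ have moderate Lipschitz constants on $\mathcal B$, the former by the argument of Lemma 2.2(1). Take a union bound over a net of $W^{O(k)}$ points. With $W^{O(1)}\log(2/\delta')$ draws, we get $\check\phi\ge\beta-3$ on $\mathcal B$ with probability at least $1-\delta'$. Since the transformation (5) does not increase a function, (15) gives
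$$\check h(y_1+B_1z)\ge h^*-4k-5+\frac{\|z\|}{2a}\qquad(z\in\mathcal B).$$
On the boundary of $\mathcal B$, the right-hand side is $h^*+1$. By (13), a minimizer of $h$ corresponds to an interior point of $\mathcal B$, and $\check h\le h^*$ there. The convex function $\check h$ thus attains its global minimum at a point corresponding to some $z\in\mathcal B$. □

**Theorem 4.6** *Let $f:\mathbb R^k\to\mathbb R$, $k\ge2$, be a convex function satisfying (3) with known $r,R,\Delta$, whose evaluation returns a value and a subgradient. Let $0<\epsilon\le\Delta$ and $0<\delta<1$. With probability at least $1-\delta$, the algorithm finds in*
$$T=O\Big(k^{2/3}\log^5k\,\log\frac{kR\Delta}{r\epsilon}\Big)$$
*main iterations a point $y$ and tangent planes of $f$ whose maximum $\check f$ satisfies $f(y)-\min\check f<\epsilon$. Each batch has $k^{O(1)}\log(2T/\delta)$ evaluations.*

**Proof:** Call $h$ and $h'$ *neighbors* if each of $h-h^*$ and $h'-h'^*$ is at most three times the other, plus three. Let $(y,B)$ be an $M$-scaling of $h$. For a neighbor $h'$, convexity gives
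$$\{h'\le h'^*+1\}\subseteq\{h\le h^*+6\}\subseteq\{y+Bu:\|u\|\le11\}.$$
Hence $(y,11B)$ is an $11M$-scaling of $h'$, and one stage turns it into an $M$-scaling.

Put $e=(f-f^*)/\Delta$; the algorithm does not need the additive constant. Let $e_s(y)=e(y)+\|y\|/s$, so that $0\le e_s^*\le1$. The pair $(0,2rI)$ is a 2-scaling of $e_r$.

The functions $e_s$ and $e_{2s}$ are neighbors, since $e_{2s}\le e_s\le2e_{2s}$. By (3) and convexity, $\|y\|\le R+2R\max\{1,e(y)\}$. For $s\ge R$ this gives $e\le e_s\le3e+3$, so $e_s$ and $e$ are neighbors too. We can thus pass through
$$e_r,\ e_{2r},\ \dots,\ e_{2^ir},\ e,\ 2e,\ \dots,\ 2^je,$$
with one stage per function. Here $i$ and $j$ are the least integers with $2^ir\ge R$ and $2^j\epsilon>(M+4k+5)\Delta$.

The final $M$-scaling $(y,B)$ has $2^je(y)\le M$. Lemma 4.5, applied to $2^je$, then gives $f(y)-\min\check f<\epsilon$. In every stage $\ell=O(\log k)$, so Lemma 4.4 gives the iteration count.

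Each batch uses fresh samples. Take $\delta'=\delta/T$ and stop after $T$ iterations in any case. A union bound completes the proof. □

We now return to semidefinite programming.

**Theorem 4.7** *Let $X^0$ and $Z^0$ be positive definite feasible solutions of (P) and (D), with $\gamma=X^0\bullet Z^0$ and $\kappa=\gamma/\lambda_{\min}(X^0Z^0)$. Let there be $k\ge2$ linking constraints, and let $\mathcal X$ be a compact convex set satisfying (1). Let $0<\epsilon\le\gamma$ and $0<\delta<1$. With probability at least $1-\delta$, the Gaussian affine scaling algorithm produces a feasible solution $X$ of (P) and multipliers $y$ with $C\bullet X+f(y)<\epsilon$, using*
$$T=O\big(k^{2/3}\log^5k\,\log(\kappa\gamma/\epsilon)\big)$$
*main iterations and one final linear program with $k+1$ equations. A main iteration solves $k^{O(1)}\log(2T/\delta)$ pricing problems in parallel, and one problem (11).*

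*If $k=m$ and $\mathcal X$ is the left-hand set in (1), the algorithm also yields a feasible solution $Z$ of (D) with $X\bullet Z<\epsilon$.*

**Proof:** Apply Lemma 2.1 and Theorem 4.6 to the function (2). The bound on $T$ follows because $k\le n^2\le\kappa^2$.

The tangent planes in $\check f$ come from matrices $X_1,\dots,X_J\in\mathcal X$. As $\min\check f$ is finite, linear programming duality gives a convex combination $X$ of these matrices that satisfies the linking constraints and has $C\bullet X=-\min\check f$. This $X$ is feasible, and $C\bullet X+f(y)<\epsilon$.

For the last assertion, use the normalization (4), in which the gap is $V\bullet X+f(y)$. Let $\tau\ge0$ be minimal with $A(y)\preceq(1+\tau)V$, and put $v=A(y)\bullet V$. Then $f(y)=2\gamma\tau-v$, and $Z=V-A(y)/(1+\tau)$ is dual feasible. From $V\bullet Z\ge0$ we get $v/(1+\tau)\le\gamma$. Since $A(y)\bullet X=v$,
$$X\bullet Z=V\bullet X-v+\frac{\tau v}{1+\tau}\le V\bullet X+f(y)<\epsilon.\qquad\square$$

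## 5 Concluding remarks

The exponent arises as $\frac23=\frac12+\frac23\cdot\frac14$. The covariance is updated $O(\sqrt k)$ times per doubling of $t$. Between updates, the mean moves at most about $k^{1/4}$ standard deviations, and acceleration covers this distance in about $k^{1/6}$ iterations. We have not reached the exponent $\frac12$ of [3, 14, 17]. Our batches are also large polynomials in $k$, so the result is a bound on sequential iterations and gives no saving in total work.

Theorem 4.6 does not use semidefiniteness. For a 1-Lipschitz convex function with a minimizer in the unit ball, adding $\max\{0,\|y\|-1\}$ gives (3) with $r=1$, $R=3$ and $\Delta=2$. Up to logarithmic factors, the theorem then improves on the $k^{1/3}\epsilon^{-2/3}$ rounds of [4] whenever $\epsilon<k^{-1/2}$. In that black box model about $\sqrt k$ rounds are necessary [4]. We do not know whether that many suffice for each digit of accuracy.

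## A Technical Lemma

We use Gaussian hypercontractivity [12, Chapter 5] in the following form. If $\chi$ is a polynomial of degree at most two in standard Gaussian variables, then $\|\chi\|_p\le(p-1)\|\chi\|_2$ for all $p\ge2$.

**Lemma A.1** *Let $\varphi(g,g')$ be continuous, of polynomial growth, and convex in $g'$. Let $v(g)$ be an affine vector function, and put $w=v(g)^T\nabla^2_{g'}\varphi\,v(g)$. Suppose that $\mathbb Ew>0$ and*
$$\big\|\,\|v(g)\|^2\varphi\,\big\|_2\le\Lambda\,\mathbb Ew$$
*for some $\Lambda\ge2$. Then every polynomial $\chi(g,g')$ of degree at most two satisfies*
$$\mathbb E\,w|\chi|=O(\log\Lambda)\,\|\chi\|_2\,\mathbb Ew.$$

**Proof:** For fixed $g$, the adjoint of differentiation along $v=v(g)$ is the operator
$$\partial^*P=(v^Tg')P-v^T\nabla_{g'}P.$$
Take a Hermite basis whose first coordinate is along $v$. The operator raises the first index from $j$ to $j+1$ and multiplies by $\|v\|\sqrt{j+1}$. On polynomials of degree at most $d$, its $L^2$ norm is thus at most $\|v\|\sqrt{d+1}$.

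Let $p$ be a positive even integer. Two integrations by parts, followed by the Cauchy–Schwarz inequality in $g'$ and then in $g$, give
$$\mathbb E\,w\chi^p=\mathbb E\,\varphi\,(\partial^*)^2(\chi^p)\le(2p+2)\,\Lambda\,\|\chi\|_{2p}^p\,\mathbb Ew.$$
Convexity gives $w\ge0$. By Hölder's inequality and hypercontractivity,
$$\frac{\mathbb E\,w|\chi|}{\mathbb Ew}\le\Big(\frac{\mathbb E\,w\chi^p}{\mathbb Ew}\Big)^{1/p}\le\big((2p+2)\Lambda\big)^{1/p}(2p-1)\|\chi\|_2.$$
Take $p=2\lceil\log\Lambda\rceil$. □
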